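# Testing Index Models with an Unknown Index and a Rough Link

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper constructs a score process for the hypothesis that a regression on $d$ predictors depends only on $k<d$ unknown linear indices. We suppose that the indices are identified, that the link is Hölder of order $\alpha>0$, and that the predictors have a positive density, Hölder of order $\beta>0$, on a known open convex set. The local bounds in these conditions obey a prescribed growth rate, and the errors have bounded conditional variance and more than two moments. If $\alpha+\beta>k/2$, the process has a Gaussian limit over every pregaussian class of directions. This carries a theorem of Bickel, Ritov and Stoker from known to unknown indices at the same threshold, without requiring a differentiable link. For a slowly growing sieve we obtain bootstrap critical values, local power and consistency. If $\alpha+\beta<k/2$, no test of correct asymptotic level has nontrivial root-$n$ power at every null distribution, even when the index is known.

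## 1. Introduction

An index model summarizes the effect of many predictors by a few linear combinations. In practice the combinations are estimated, so a check of the model must allow for uncertainty about both the indices and the function that links them to the response. One would like such a check to assume as little as possible about that function.

Bickel, Ritov and Stoker (1998), hereafter BRS, build tests from a process of scores indexed by directions of departure. Their main result, Theorem 6.2, gives a Gaussian limit for this process when the index $U$ is known. If the link and the conditional means of the directions are Hölder of orders $\alpha,\beta\le1$, their conditions on the sieve call for $\alpha+\beta>k/2$, where $k$ is the dimension of $U$. Their directions have polynomial bracketing numbers. They conclude by asking for a generalization to indices that depend on an unknown parameter.

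We give that generalization, for every $k<d$ and all $\alpha,\beta>0$ with $\alpha+\beta>k/2$, where $\beta$ is now the smoothness of the density of the predictors. The link may be nowhere differentiable, and the procedure does not use $\alpha$ or $\beta$. The directions need only form a pregaussian class. The limit shows what is lost by not knowing the index: only those directional derivatives of the link that are locally square integrable have any effect. If there are none, the limit is the one BRS obtain for a known index. We also show that the constant $k/2$ cannot be lowered.

Two of our assumptions are stronger than those of Theorem 6.2 of BRS, so our theorem does not contain theirs. The predictors must have a positive Hölder density on a known open convex set, and the errors must have a moment of order above two. We also need the index to be identified and the local Hölder bounds to obey a growth condition. As in BRS, limits are taken at a fixed null distribution or along contiguous alternatives.

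There is a substantial literature on both versions of the problem. For a known index, see Delgado and González Manteiga (2001), Bickel, Ritov and Stoker (2006), and recently Song and Yuan (2026) and Escanciano (2026). Closest to our problem are the root-$n$ tests for an unknown single index of Xia, Li, Tong and Zhang (2004), Stute and Zhu (2005) and Escanciano and Song (2010); see also Song (2009) and Maistre and Patilea (2019). The root-$n$ theory there uses differentiability to control the effect of an estimated index. For estimation of the index, Hristache, Juditsky, Polzehl and Spokoiny (2001) and Dalalyan, Juditsky and Spokoiny (2008) obtain essentially parametric rates for twice differentiable links with $k\le3$ and $k\le4$, respectively. Yuan, Xu, Kpotufe and Hsu (2023) obtain the parametric rate when the design density is available. We know of no earlier limit theorem for a test of an unknown index throughout the range $\alpha+\beta>k/2$.

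Several ingredients are borrowed.

* Integrals of the gradient were used to identify indices by Stoker (1986), and with a family of weights by Hristache et al. (2001). For the associated rank restrictions see Robin and Smith (2000) and Donkers and Schafgans (2008).
* Our iterated bias correction is a sample-splitting form of the higher order corrections of Robins et al. (2008, 2017); see also Newey and Robins (2018). Without the index structure, that theory leads to the threshold $d/2$. Twicing kernels are used as in Newey, Hsieh and Robins (2004).
* Commuting kernels attached to pairs of directions come from the work on adaptive function estimation of Goldenshluger and Lepski (2009) and Lepski and Serdyukova (2014).
* Medians over independent groups go back to Nemirovsky and Yudin (1983). Modified empirical processes on pregaussian classes appear in Mendelson and Zinn (2006). Our lower bound adapts the mixtures of Robins et al. (2009).

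The main new step is to combine bias corrections for all pairs of candidate indices by a max–min rule. This removes the bias without locating the index.

Section 2 states the problem and Section 3 explains the idea. Section 4 introduces a sieve of directions, and Section 5 defines the score process. The main theorem is in Section 6. Sections 7 and 8 treat critical values and power, and Section 9 gives the lower bound. Section 10 concludes, and the longer proofs are collected in the Appendix.

## 2. The Framework and Some Examples

We observe $n$ independent copies of $(W,Y)\sim P$. The vector $W$ takes values in a known open convex set $\mathcal W\subset\mathbf R^d$, on which it has a continuous positive density $p$. The regression $\mu(w)=E(Y|W=w)$ is continuous, and $\varepsilon=Y-\mu(W)$. We write $L_2(P)$ for the square integrable functions of $W$, with norm $\|\cdot\|_P$. Integrals with no measure indicated, and the norms $\|\cdot\|_1,\|\cdot\|_2$, refer to Lebesgue measure.

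For a given $1\le k<d$ the hypothesis is
$$H:\quad \mu(w)=\nu(\theta^\top w)\ \text{ for some function $\nu$ and some $d\times k$ matrix $\theta$ with orthonormal columns.}$$
The index is *identified* if $\mu$ has no such representation with fewer than $k$ columns. For $k=1$ this says that $\mu$ is not constant. Complete $\theta$ to an orthogonal matrix $O_0=(\theta,\theta_\perp)$ and put $U=\theta^\top W$, $V=\theta_\perp^\top W$ and $\mathcal U=\theta^\top\mathcal W$.

Let $\mathcal E$ be the space of $x\in\mathbf R^k$ for which the distributional derivative $\partial_x\nu$ is a locally square integrable function on $\mathcal U$. The role of the null tangent space is played by
$$\mathcal T=\Big\{g\in L_2(P):\ g=g_0(u)+\sum_{j=1}^{d-k}v_j\,\partial_{x_j}\nu(u)\ \text{ for some } g_0 \text{ and some } x_j\in\mathcal E\Big\}.$$
It exceeds the space of functions of $U$ by at most $k(d-k)$ dimensions, and so is closed. Let $\Pi$ be the projection of $L_2(P)$ onto $\mathcal T^\perp$. Put
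$$\mathbb G_n(g)=\frac1{\sqrt n}\sum_{i=1}^ng(W_i)\varepsilon_i,$$
and let $\mathbb G$ be the centered Gaussian process with covariance $E[\varepsilon^2g(W)\tilde g(W)]$. The ideal score process and its limit are
$$\tilde Z_n(a)=\mathbb G_n(\Pi a),\qquad Z(a)=\mathbb G(\Pi a).\tag{2.1}$$

**Example 2.1 (Smooth Link).** *If $\nu$ has a bounded gradient and $E|W|^2<\infty$, then $\mathcal E=\mathbf R^k$. Here $\Pi a$ is the residual from the linear regression of $a-E(a|U)$ on the entries of $\nabla\nu(U)(V-E(V|U))^\top$. This is the usual adjustment for an estimated index.*

**Example 2.2 (Rough Link).** *Let $k=1$, and let $\nu$ be nowhere differentiable, or let $\nu(u)=|u|^{1/2}$ with $0\in\mathcal U$. Then $\mathcal E=\{0\}$ and $\Pi a=a-E(a|U)$. Thus $Z$ is the limit found by BRS for a known index.*

**Example 2.3 (Partly Rough Link).** *Let $k=2$ and $\nu(u)=|u_1|^{1/2}+u_2^2$, with $0\in\mathcal U$. Then $\mathcal E$ is the second coordinate axis, and only the second index calls for an adjustment.*

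## 3. Some Heuristics

If $\alpha<1$, a change of order $n^{-1/2}$ in $\theta$ can change $\nu(\theta^\top W)$ by $n^{-\alpha/2}$, and no Taylor expansion is available. We therefore move the derivatives onto test functions. Under $H$ the vectors $\int\mu\nabla\varphi$, for smooth compactly supported $\varphi$, all lie in one space of dimension $k$. This rank restriction is smooth however rough the link may be.

The difficulty is then to estimate integrals $\int\phi\mu$ when $p$ is unknown. A one-step estimator based on pilots $\hat p,\hat\mu_0$ has bias
$$-\int\phi\,(1-p/\hat p)(\mu-\hat\mu_0).$$
If $\theta$ were known, this could be estimated using kernels of small width $h$ in the $k$ index directions and much greater width in the others. The remaining bias would be of order $h^{\alpha+\beta}$, and $h$ could be almost as small as $n^{-1/k}$.

Since $\theta$ is unknown, we compute a correction for each *pair* of candidates, designed to work if either candidate is right. In the resulting array, one row and one column are correct. We need not know which, because for any finite array and any $i_0$,
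$$\min_j x(i_0,j)\ \le\ \max_i\min_j x(i,j)\ \le\ \max_i x(i,i_0).\tag{3.1}$$
Of this section, only (3.1) is used in the proofs.

## 4. A Sieve of Directions

Exhaust $\mathcal W$ by the bounded open convex sets
$$\mathcal W_m=\{w\in\mathcal W:|w|<m,\ \mathrm{dist}(w,\mathcal W^c)>1/m\}.$$
To each closed ball in $\mathcal W$ with rational center $c$ and rational radius $t$, attach the function equal to $\exp\{-1/(1-|w-c|^2/t^2)\}$ inside the ball and to zero elsewhere. List these functions as $\varphi_1,\varphi_2,\dots$.

Let $\Phi(w)=\Phi_m(w)$ be the matrix whose columns are the $\nabla\varphi_\ell(w)$ with $\ell\le m$ and $\mathrm{supp}\,\varphi_\ell\subset\mathcal W_m$. We consider only $m$ large enough that there are at least $d$ columns. Matrices of this shape carry the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and $s_j(\cdot)$ denotes the $j$th largest singular value. Define
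$$B=B_m=\int\Phi\mu,\qquad \mathcal H_m=\big\{\langle M,\Phi\rangle/p:\ B^\top M=0,\ MB^\top=0\big\},$$
and let $\Pi_m$ be the projection of $L_2(P)$ onto $\mathcal H_m$.

**Lemma 4.1.**

*(a) The entries of $\Phi$ are linearly independent functions.*

*(b) $H$ holds if and only if $\mathrm{rank}\,B_m\le k$ for all $m$.*

*(c) If $H$ holds and the index is identified, then $\mathrm{rank}\,B_m=k$ for all large $m$. For these $m$ the spaces $\mathcal H_m$ increase, and their union is dense in $\mathcal T^\perp$.*

**Proof.** (a) Suppose that a finite sum $\sum c_\ell^\top\nabla\varphi_\ell$ vanishes. Each $\varphi_\ell$ is analytic off the boundary sphere of its ball. Since $d\ge2$, the $\ell$th sphere has a point that lies on none of the others. Near that point $c_\ell^\top\nabla\varphi_\ell$ is analytic and vanishes outside the ball. It therefore vanishes on an open subset of the ball, which forces $c_\ell=0$.

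(b) A distribution that annihilates every $\varphi_\ell$ has vanishing mollifications, and so is zero. Hence $x^\top B_m=0$ for all $m$ if and only if $\partial_x\mu=0$. As $\mathcal W$ is convex, the span of the columns of all the $B_m$ is the smallest subspace such that $\mu$ is a function of the projection onto it. This proves (b) and the first claim in (c).

(c) Use the coordinates $(u,v)$. When $B_m$ has rank $k$, the restrictions on $M$ say that its first $k$ rows vanish and that each other row is orthogonal to the rows of $B_m$. Appending zero columns preserves these restrictions, so the spaces increase. Their union is spanned by the functions $\partial_{v_j}\varphi/p$, where $\varphi\in\mathrm{span}\{\varphi_\ell\}$ satisfies $\int\mu\nabla_u\varphi=0$.

A linear functional vanishes on the common kernel of finitely many others exactly when it is a combination of them. So $g\in L_2(P)$ is orthogonal to the union if and only if there are $x_j\in\mathbf R^k$ with
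$$\partial_{v_j}g=\partial_{x_j}\nu\quad\text{as distributions on }\mathcal W,\qquad j=1,\dots,d-k.\tag{4.1}$$
Every $g\in\mathcal T$ satisfies (4.1). Conversely, apply (4.1) to a product $\xi(u)\zeta(v)$ supported in a small box, with $\zeta$ fixed and $\int\zeta=1$. Since $g$ is locally square integrable, $|\int\nu\,\partial_{x_j}\xi|\le C\|\xi\|_2$. Thus $x_j\in\mathcal E$. Now $g-\sum v_j\partial_{x_j}\nu(u)$ has zero derivatives in $v$, and by convexity it is a function of $u$. □

## 5. The Score Process for Index Models

### 5.1. Estimating Integrals of the Regression

Fix $m$ and a smooth function $\phi$ with compact support in $\mathcal W_m$. Put
$$h=n^{-1/(k+1/m)},\quad r=n^{-1/(10md^2)},\quad J=10m^2d^2,\quad N=\lfloor n/\log^3n\rfloor,\quad G=2\lceil\log^2n\rceil+1.$$
From the sample take disjoint batches of size $N$: one pilot batch $I_0$, and $G$ groups of $J+1$ batches each.

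*Pilots.* Let $\lambda$ be a smooth compactly supported probability density on $\mathbf R^d$, and let $\lambda_r=r^{-d}\lambda(\cdot/r)$. On $\mathcal W_{m+1}$ define
$$\hat p(w)=\frac1N\sum_{i\in I_0}\lambda_r(w-W_i),\qquad \hat\mu_0(w)=\frac1{N\hat p(w)}\sum_{i\in I_0}\lambda_r(w-W_i)Y_i .$$
If $\hat p$ is not bounded away from zero there, or if $n$ is too small for the construction below, all statistics are set to zero.

*Kernels.* Let $\kappa_0$ be an even, smooth, compactly supported function on $\mathbf R^k$ with integral one and vanishing moments of orders $1,\dots,m$. Put $\kappa=2\kappa_0-\kappa_0*\kappa_0$. Let $\kappa_1$ be an even, smooth, compactly supported probability density on $\mathbf R^{d-k}$. For orthogonal matrices $O,\tilde O$ define
$$K_O(w)=h^{-k}r^{k-d}\kappa(u/h)\,\kappa_1(v/r)\quad\text{with }(u,v)=O^\top w,$$
$$K_{O,\tilde O}=K_O+K_{\tilde O}-K_O*K_{\tilde O}.$$
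Let $\mathcal O_n$ be an $n^{-m}$-net of the orthogonal group with $O(n^{md^2})$ elements.

*Corrections.* Take a pair $O,\tilde O\in\mathcal O_n$ and write $K=K_{O,\tilde O}$. Let $I_1,\dots,I_{J+1}$ be the batches of group $l$. For $j=1,\dots,J$ set
$$\hat\mu_j(w)=(K*\hat\mu_{j-1})(w)+\frac1N\sum_{i\in I_j}K(w-W_i)\,\frac{Y_i-\hat\mu_{j-1}(W_i)}{\hat p(W_i)}.\tag{5.1}$$
The support of $K$ has radius $O(r)$. So for large $n$ the values of $\hat\mu_J$ on $\mathcal W_m$ involve only points of $\mathcal W_{m+1}$. The correction from this group is
$$\hat t_l(O,\tilde O)=\int\phi\,(\hat\mu_J-\hat\mu_0)-\frac1N\sum_{i\in I_{J+1}}\frac{\phi\,(\hat\mu_J-\hat\mu_0)}{\hat p}(W_i).$$

Our estimator of $\int\phi\mu$ is
$$\hat T(\phi)=\int\phi\hat\mu_0+\frac1{n-N}\sum_{i\notin I_0}\phi(W_i)\frac{Y_i-\hat\mu_0(W_i)}{\hat p(W_i)}+\max_{O\in\mathcal O_n}\ \min_{\tilde O\in\mathcal O_n}\ \operatorname*{median}_{l\le G}\ \hat t_l(O,\tilde O).\tag{5.2}$$

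### 5.2. The Process

Apply (5.2) to each entry of $\Phi$ to obtain $\hat B$. Let $\hat P_1$ and $\hat P_2$ be the projections onto its $k$ leading left and right singular vectors. Define linear maps on matrices by
$$\hat QM=(I-\hat P_1)M(I-\hat P_2),\qquad \hat\Gamma M=\int\Phi\,\langle M,\Phi\rangle/\hat p,\qquad \hat R=(\hat Q\hat\Gamma\hat Q)^+,$$
where $+$ denotes the Moore–Penrose inverse. For a direction $a$, the matrix $A_a=\int a\Phi$ is known. The *score process* is
$$\hat Z_{n,m}(a)=\sqrt n\,\langle A_a,\hat R\hat B\rangle.\tag{5.3}$$
With independent standard normal multipliers $\xi_i$, its bootstrap version is
$$Z^*_{n,m}(a)=\langle A_a,\hat RX_n^*\rangle,\qquad X_n^*=\frac1{\sqrt n}\sum_{i:W_i\in\mathcal W_m}\xi_i\,\Phi(W_i)\frac{Y_i-\hat\mu_0(W_i)}{\hat p(W_i)}.\tag{5.4}$$
Given a sequence $m_n$, we write $\hat Z_n=\hat Z_{n,m_n}$ and $Z_n^*=Z^*_{n,m_n}$.

## 6. Asymptotics for the Score Process

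Let $\|g\|_{s,D}$ be the Hölder norm of order $s$ on $D$. It bounds the derivatives of $g$ up to order $\lceil s\rceil-1$, and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of highest order. Fix in advance any sequence $L_m\to\infty$, for instance $L_m=\exp(e^m)$. Let $\mathcal A$ be the class of directions. Our assumptions are these.

**[B1]** $\mathrm{Var}(\varepsilon|W)\le\sigma^2$ and $E|\varepsilon|^{2+\gamma}<\infty$, for some $\sigma,\gamma>0$.

**[B2]** There are $\alpha,\beta>0$ such that, for all large $m$,
$$\|\mu\|_{\alpha,\mathcal W_m}+\|p\|_{\beta,\mathcal W_m}+\sup_{\mathcal W_m}1/p\ \le\ L_m.\tag{6.1}$$

**[B3]** $\alpha+\beta>k/2$.

**[B4]** $\mathcal A$ is pregaussian. That is, $\mathcal A$ is totally bounded in $L_2(P)$, and the centered Gaussian process with covariance $E[a(W)\tilde a(W)]$ has a version with uniformly continuous paths on $\mathcal A$.

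**Remark.** On a bounded $\mathcal W$, [B2] holds whenever $\mu$ and $p$ are Hölder and $p$ is bounded away from zero. With $L_m=\exp(e^m)$ it also covers normal or Student predictors and links whose Hölder norms grow polynomially. Every uniformly bounded Donsker class satisfies [B4]. This includes the indicators of quadrants, and every class satisfying the bracketing condition [A4] of BRS.

**Theorem 6.1.** *There is a sequence $\bar m_n\to\infty$, depending only on $k$, $\mathcal W$, $(L_m)$ and the fixed choices made in Sections 4 and 5, with the following property. Let $m_n\to\infty$ with $m_n\le\bar m_n$. Suppose that $H$ holds, the index is identified, and [B1]–[B4] are satisfied. Then $\hat Z_n(a)-\tilde Z_n(a)\xrightarrow{P}0$ for every $a\in L_2(P)$, and*
$$\hat Z_n(\cdot)\Rightarrow Z(\cdot)\quad\text{in }\ell_\infty(\mathcal A),$$
*where $Z$ is the Gaussian process in (2.1). If $\tilde Z_n$ is asymptotically tight, as it is for a uniformly bounded class with polynomial bracketing numbers, then also*
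$$\sup_{a\in\mathcal A}|\hat Z_n(a)-\tilde Z_n(a)|\xrightarrow{P}0.$$

We first prove uniform statements for fixed $m$, and then let $m$ grow. Let $\mathcal P_m$ consist of the laws such that

* $\mathrm{Var}(\varepsilon|W)\le m$ and $E|\varepsilon|^{2+1/m}\le m$;
* (6.1) holds with $m+2$ in place of $m$, for some $\alpha,\beta\in[1/m,m]$.

Let $\mathcal P_m^0$ be the subset on which $H$ holds, $s_k(B_m)\ge1/m$, and these exponents can be chosen with $\alpha+\beta\ge k/2+1/m$. Since $s_k(B_m)$ is nondecreasing in $m$, a law as in the theorem belongs to $\mathcal P^0_m$ for all large $m$.

In Lemmas 6.2–6.5, $m$ is fixed and $n$ is large. Constants $C$ may depend on $m$ and $\phi$, but not on $n$, on $P\in\mathcal P_m$ or on $O,\tilde O$. Put
$$\delta=r^{1/m},\qquad e=1-p/\hat p,\qquad \Delta_j=\mu-\hat\mu_j .$$

**Lemma 6.2.** *With probability tending to one uniformly on $\mathcal P_m$,*
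$$\sup_{\mathcal W_{m+1}}(|e|+|\Delta_0|)\le C\delta,\qquad \|e\|_{\beta,\mathcal W_{m+1}}+\sup_{\mathcal W_{m+1}}1/\hat p\le C.\tag{6.2}$$

**Lemma 6.3.** *Let $P\in\mathcal P_m$, and condition on a pilot batch satisfying (6.2). There are numbers $\rho(O,\tilde O)=\rho(\tilde O,O)$ with $|\rho|\le C\delta$ and*
$$E\Big(\hat t_l(O,\tilde O)-\int\phi e\Delta_0+\rho(O,\tilde O)\Big)^2\le C\delta^2/N.\tag{6.3}$$
*If $P\in\mathcal P_m^0$, there is an $O_*\in\mathcal O_n$ such that*
$$\max_{\tilde O\in\mathcal O_n}|\rho(O_*,\tilde O)|\le C(h^{k/2+1/m}+n^{-1})=o(n^{-1/2}).\tag{6.4}$$

**Lemma 6.4.** *Uniformly on $\mathcal P_m$, $\hat T(\phi)-\int\phi\mu\xrightarrow{P}0$. Uniformly on $\mathcal P_m^0$,*
$$\sqrt n\Big(\hat T(\phi)-\int\phi\mu\Big)-\mathbb G_n(\phi/p)\xrightarrow{P}0.$$

The processes (5.3) and (5.4) are continuous linear functionals on $L_2(P)$. Give such functionals the norm $\|z\|_*=\sup_{\|a\|_P\le1}|z(a)|$, and let $d_{BL}$ be the associated bounded Lipschitz distance between laws. Write $\mathcal L^*$ for a law given the data.

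**Lemma 6.5.** *Uniformly on $\mathcal P^0_m$, the following three quantities tend to zero:*
$$E\big(1\wedge\|\hat Z_{n,m}-\mathbb G_n\Pi_m\|_*\big),\qquad d_{BL}\big(\mathcal L(\hat Z_{n,m}),\mathcal L(\mathbb G\Pi_m)\big),\qquad E\,d_{BL}\big(\mathcal L^*(Z^*_{n,m}),\mathcal L(\mathbb G\Pi_m)\big).$$

**Lemma 6.6.** *Under the conditions of the theorem, $Z$ has a version that is uniformly continuous on $\mathcal A$, and $E\sup_{a\in\mathcal A}|\mathbb G(\Pi_ma)-Z(a)|\to0$ as $m\to\infty$.*

These five lemmas are proved in the Appendix.

**Proof of Theorem 6.1.** Choose strictly increasing integers $n_m$ such that the quantities in Lemma 6.5 are at most $1/m$ for all $n\ge n_m$ and all $P\in\mathcal P^0_m$. Let $\bar m_n=\max\{m:n_m\le n\}$. For the given $P$, the three quantities then tend to zero along $m=m_n$.

By Lemma 4.1,
$$E\big(\mathbb G_n(\Pi_{m_n}a)-\tilde Z_n(a)\big)^2\le\sigma^2\|\Pi_{m_n}a-\Pi a\|_P^2\to0,$$
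which gives the first claim. Since $\mathcal A$ is bounded in $L_2(P)$, restriction to $\mathcal A$ is a Lipschitz map from functionals to $\ell_\infty(\mathcal A)$. Lemmas 6.5 and 6.6 therefore give weak convergence.

If $\tilde Z_n$ is asymptotically tight, so is $\hat Z_n-\tilde Z_n$. Its marginals tend to zero, so it tends to zero in $\ell_\infty(\mathcal A)$ (van der Vaart and Wellner (1996), Theorem 1.5.4). Finally, polynomial bracketing numbers pass from $\mathcal A$ to $\{(a-E(a|U))\varepsilon\}$ by [B1], so that class is Donsker. Its empirical process differs from $\tilde Z_n$ by a tight process of fixed finite rank. □

**Remark.** The proof of Lemma 6.5 also shows that $\hat P_1-\theta\theta^\top=O_P(n^{-1/2})$ for every sufficiently large fixed $m$. Under the conditions of the theorem, then, the index space is estimable at the parametric rate.

## 7. Inference Under the Hypothesis and Contiguous Alternatives

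### 7.1. Level and Local Power

Let $S:\ell_\infty(\mathcal A)\to\mathbf R$ be continuous, and fix a level $\alpha_0\in(0,1)$. Suppose that $S(Z)$ has a continuous distribution function with a unique $1-\alpha_0$ quantile $c$. Consider alternatives $P_n$ whose log likelihood ratio to $P$, for the whole sample, is
$$\frac1{\sqrt n}\sum_{i=1}^n\psi(W_i,Y_i)-\frac12E\psi^2+o_P(1),\qquad E\psi=0,\quad E\psi^2<\infty.$$
Put $z_\psi(a)=E[\psi\,\varepsilon\,\Pi a]$.

**Theorem 7.1.** *Assume the conditions of Theorem 6.1, and let $\hat c_n\xrightarrow{P}c$. The test that rejects when $S(\hat Z_n)>\hat c_n$ has limiting level $\alpha_0$. Its power against $P_n$ tends to $\Pr[S(Z+z_\psi)>c]$.*

**Proof.** By the pointwise expansion and the tightness in Theorem 6.1, $\hat Z_n$ and the log likelihood ratio have a joint Gaussian limit under $P$. Le Cam's third lemma gives $\hat Z_n\Rightarrow Z+z_\psi$ under $P_n$. It also shows that this limit law is absolutely continuous with respect to that of $Z$, so $S(Z+z_\psi)$ has no atom at $c$. By contiguity, $\hat c_n\to c$ in probability under $P_n$. The level is the case $\psi=0$. □

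For standard normal errors and regressions $\mu+b/\sqrt n$ with $b\in L_2(P)$, we have $\psi=b\varepsilon$ and $z_\psi(a)=E[a\,\Pi b]$. If the span of $\mathcal A$ is dense, the shift is nonzero for every $b\notin\mathcal T$.

### 7.2. Bootstrap Critical Values

**Theorem 7.2.** *Under the conditions of Theorem 6.1, the conditional law of $Z_n^*$ in $\ell_\infty(\mathcal A)$ converges weakly in probability to the law of $Z$. For $S$ as above, the conditional $1-\alpha_0$ quantile of $S(Z_n^*)$ may be used as $\hat c_n$.*

**Proof.** The first claim follows from Lemma 6.6 and the convergence of the third quantity in Lemma 6.5 along $m=m_n$. For the second, pass to almost surely convergent subsequences, and use the continuous mapping theorem and the uniqueness of $c$. □

## 8. Consistency Against Fixed Alternatives

Let $\mathcal A$ be uniformly bounded. Call a continuous seminorm $S$ *definite* if it is positive at the function $a\mapsto\int a\phi$ for every nonzero smooth $\phi$ with compact support in $\mathcal W$. With quadrant indicators, the Kolmogorov–Smirnov statistic is definite. So is the square root of a Cramér–von Mises statistic whose finite weighting measure has full support.

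**Theorem 8.1.** *Let $S$ be definite. The sequence $\bar m_n$ can be chosen, depending also on $S$ and $\mathcal A$, so that the preceding theorems hold and the bootstrap test has power tending to one at every $P$ that satisfies [B1] and [B2] but not $H$.*

**Proof.** Fix $m$, and consider the laws in $\mathcal P_m$ with $s_{k+1}(B_m)\ge1/m$. By Lemma 4.1(a), $M\mapsto S(\langle A_\cdot,M\rangle)$ is a norm on a finite dimensional space. By Lemmas 4.1(a) and 6.2, the eigenvalues of $\hat\Gamma$ lie in $[1/C,C]$ with probability tending uniformly to one. On that event, for constants $c_1,c_2>0$,
$$S(\hat Z_{n,m})\ge c_1\sqrt n\,|\hat R\hat B|\ge c_2\sqrt n\,|\hat Q\hat B|\ge c_2\sqrt n\,s_{k+1}(\hat B).$$
The right side diverges uniformly, by Lemma 6.4. The critical value is uniformly bounded in probability, because $\hat R$ and the conditional covariance of $X_n^*$ are.

Enlarge $n_m$ so that the power on this class is at least $1-1/m$ for $n\ge n_m$. By Lemma 4.1(b), the given $P$ belongs to the class for all large $m$. □

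## 9. Sharpness of the Smoothness Condition

Take $\mathcal W=(0,1)^d$, let $U$ consist of the first $k$ coordinates, and let $\varepsilon$ be standard normal and independent of $W$. For $\alpha,\beta>0$, let $\mathcal Q$ be the set of null laws $P=(\nu,p)$ with an identified index, $\inf p>0$, and finite Hölder norms of orders $\alpha$ and $\beta$, respectively. Let $P_n$ be obtained from $P$ by adding $b/\sqrt n$ to the regression, where $b(w)=tw_d^2$ and $t>0$ is fixed.

**Theorem 9.1.**

*(a) If $\alpha+\beta>k/2$, there is a sequence of tests, not using the index, with limiting level $\alpha_0$ at every $P\in\mathcal Q$ and limiting power greater than $\alpha_0$ against the corresponding $P_n$.*

*(b) If $\alpha+\beta<k/2$, there are no tests $\chi_n$, even using the index, such that*
$$\limsup_nE_P\chi_n\le\alpha_0<\liminf_nE_{P_n}\chi_n\qquad\text{for every }P\in\mathcal Q.$$

For (a), apply Theorems 7.1 and 7.2 with $\mathcal A=\{b\}$ and $S(z)=z(b)$. Members of $\mathcal T$ are affine in $v$, so the noncentrality $\|\Pi b\|_P$ is positive. Part (b) is proved in the Appendix.

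## 10. Conclusion

For predictors with a positive Hölder density, the smoothness threshold for root-$n$ testing of an identified index model is $k/2$, whether or not the index is known. Differentiability of the link affects the form of the limit, but is not needed for its existence.

Several questions remain. We have not treated the boundary $\alpha+\beta=k/2$, discrete predictors, or the case in which only the conditional law of $V$ given $U$ is smooth. The construction is also a theoretical one. The net $\mathcal O_n$ is large, and $\bar m_n$ is defined through uniform error bounds rather than by a formula. We make no claim about performance in samples of moderate size.

## A. Appendix

The choices in Section 5.1 give
$$h\le r,\qquad \delta^J=n^{-1},\qquad h^{k/2+1/m}=o(n^{-1/2}),\qquad \delta N^{-1/2}=o(n^{-1/2}),\qquad \frac{h^{-k}r^{k-d}}N\le C\delta^2.\tag{A.1}$$
For the last bound, note that $h^{-k}=n^{1-1/(mk+1)}\le n^{1-1/(md)}$ and $r^{k-d}\le n^{1/(10md)}$, whereas $\delta^2=n^{-1/(5m^2d^2)}$.

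**Proof of Lemma 6.2.** Let $\hat f$ be either $\hat p$ or $\hat p\hat\mu_0$, and let $f$ be $p$ or $p\mu$ accordingly. We may discard the terms with $W_i\notin\mathcal W_{m+2}$ without changing $\hat f$ on $\mathcal W_{m+1}$. There $E\hat f=\lambda_r*f$, which is within $Cr^{1/m}=C\delta$ of $f$. Also $\|\lambda_r*p\|_{\beta,\mathcal W_{m+1}}\le C$.

The $L_2$ Sobolev norm of order $m+d$ on $\mathbf R^d$ controls the uniform norms of all derivatives up to order $m$. By independence, the expected square of this Sobolev norm of $\hat f-E\hat f$ is at most
$$Cr^{-3d-2m}/N\le Cn^{1/4}/N=o(\delta^2).$$
So, with probability tending uniformly to one, all derivatives of $\hat f-E\hat f$ up to order $m$ are bounded by $\delta$. Since $p\ge1/L_{m+2}$, the product and quotient rules for Hölder norms give (6.2). □

**Proof of Lemma 6.3.** The kernel $K=K_{O,\tilde O}$ is even, integrates to one, and is symmetric in $O,\tilde O$. It is supported in a ball of radius $C_0r$. By Young's inequality and (A.1),
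$$\|K\|_1\le C,\qquad \|K\|_2^2/N\le C\delta^2.$$
Let $D_j$ be the sum of $\mathcal W_m$ and the closed ball of radius $(J-j)C_0r$. All points used below lie within $Cr$ of $\mathcal W_m$, and hence in $\mathcal W_{m+1}$.

*The error recursion.* For bounded $g$ vanishing outside $D_{j-1}$, put
$$\zeta_j(g)=\frac1N\sum_{i\in I_j}g(W_i)\frac{Y_i-\hat\mu_{j-1}(W_i)}{\hat p(W_i)}-\int g\,(1-e)\Delta_{j-1}.$$
Given the earlier batches, this is a centered average of independent terms. With $\tau_j=\sup_{w\in D_j}E\Delta_j(w)^2$, we therefore have, for nonrandom $g$,
$$E\zeta_j(g)^2\le C(1+\tau_{j-1})\|g\|_2^2/N.\tag{A.2}$$
For $w\in D_j$, (5.1) can be rewritten as
$$\Delta_j(w)=(\mu-K*\mu)(w)+K*(e\Delta_{j-1})(w)-\zeta_j(K(w-\cdot)).\tag{A.3}$$
The first term is bounded by $C\delta$, by the Hölder continuity of $\mu$. Minkowski's inequality and (A.2) give $\tau_j\le C\delta^2(1+\tau_{j-1})$. Since $\tau_0\le C\delta^2$ and $J$ is fixed,
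$$\tau_j\le C\delta^2,\qquad 0\le j\le J.\tag{A.4}$$

*Integrating the recursion.* Define $g_J=\phi e$ and $g_{j-1}=e\,(K*g_j)$. These functions are nonrandom given the pilot batch, and $g_j$ has compact support in $D_j$. Convolution with $K$ multiplies uniform and Hölder norms by at most $\|K\|_1$. Hence (6.2) gives
$$\sup|g_j|\le C\delta^{J-j+1},\qquad \|g_j\|_{\beta,\mathbf R^d}\le C.\tag{A.5}$$
Multiply (A.3) by $g_j$ and integrate. Since $K$ is even,
$$\int g_j\Delta_j=\int g_j(\mu-K*\mu)+\int g_{j-1}\Delta_{j-1}-\zeta_j(K*g_j).$$
Summing over $j$, we obtain
$$\int\phi e\Delta_J=\rho(O,\tilde O)-\sum_{j=1}^J\zeta_j(K*g_j),\tag{A.6}$$
where
$$\rho(O,\tilde O)=\sum_{j=1}^J\int g_j(\mu-K*\mu)+\int g_0\Delta_0.$$
Clearly $\rho$ is symmetric and $|\rho|\le C\delta$. By (A.2), (A.4) and (A.5), the random sum in (A.6) has second moment at most $C\delta^2/N$.

Given $I_1,\dots,I_J$, the correction $\hat t_l$ has mean $\int\phi e(\Delta_0-\Delta_J)$. Its expected conditional variance is at most $C\delta^2/N$, by (A.4). This proves (6.3).

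*The bias when one candidate is right.* Let $P\in\mathcal P_m^0$, and choose $O_*\in\mathcal O_n$ within $n^{-m}$ of $O_0$. Take $K=K_{O_*,\tilde O}$. The term $\int g_0\Delta_0$ is $O(1/n)$, by (A.1) and (A.5).

As convolution operators, $I-K=(I-K_{\tilde O})(I-K_{O_*})$. Therefore
$$\int g_j(\mu-K*\mu)=\int g\,(\mu-K_{O_*}*\mu),\qquad g=g_j-K_{\tilde O}*g_j.$$
Whatever $\tilde O$ may be, $g$ is supported in $\mathcal W_{m+1}$ and $\|g\|_{\beta,\mathbf R^d}\le C$. Next,
$$(K_O*\mu)(w)=\iint\mu\big(w-O(hs,rz)\big)\kappa(s)\kappa_1(z)\,ds\,dz .$$
Since $\mu$ is Hölder of order $1/m$, replacing $O_*$ by $O_0$ changes this expression by at most $C/n$. For $O=O_0$, the hypothesis $H$ makes the value of $\mu$ in the integrand independent of $z$. Thus, with $(Ff)(w)=\int f(w-h\theta s)\kappa_0(s)\,ds$,
$$\mu-K_{O_0}*\mu=(I-F)^2\mu .$$
The operator $F$ is symmetric, because $\kappa_0$ is even. Taylor's formula and the vanishing moments of $\kappa_0$ give $|(I-F)g|\le Ch^\beta$ and $|(I-F)\mu|\le Ch^\alpha$. Hence
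$$\Big|\int g\,(I-F)^2\mu\Big|=\Big|\int(I-F)g\cdot(I-F)\mu\Big|\le Ch^{\alpha+\beta},$$
and (6.4) follows. □

**Proof of Lemma 6.4.** Condition on a pilot batch satisfying (6.2). The first two terms of (5.2) sum to
$$\int\phi\mu-\int\phi e\Delta_0+\frac1{n-N}\sum_{i\notin I_0}\frac{\phi(W_i)}{p(W_i)}\varepsilon_i,\tag{A.7}$$
plus the centered average of $\phi\,(1/\hat p-1/p)\varepsilon+\phi\Delta_0/\hat p$. That average has variance at most $C\delta^2/n$. Since $N=o(n)$, the last term of (A.7) equals $n^{-1/2}\{\mathbb G_n(\phi/p)+o_P(1)\}$, uniformly.

By (6.3) and Chebyshev's inequality, for a suitable $C$ each $\hat t_l(O,\tilde O)$ is within $C\delta N^{-1/2}$ of $\int\phi e\Delta_0-\rho(O,\tilde O)$ with probability at least $3/4$. The groups are independent. By Hoeffding's inequality, the median fails to be this close with probability at most $\exp(-G/8)$. There are $O(n^{2md^2})$ pairs and $G\ge2\log^2n$. So all the medians are this close simultaneously, with probability tending uniformly to one.

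On that event the last term of (5.2) is $\int\phi e\Delta_0+O(\delta)$, which proves consistency. If $P\in\mathcal P_m^0$, then (6.4), (A.1) and the symmetry of $\rho$ show that the medians in row $O_*$ and column $O_*$ are all within $o(n^{-1/2})$ of $\int\phi e\Delta_0$. By (3.1), so is the max–min. It therefore cancels the second term of (A.7). □

**Proof of Lemma 6.5.** All statements here are uniform on $\mathcal P_m^0$. Let
$$X_n=\frac1{\sqrt n}\sum_{i=1}^n\Phi(W_i)\varepsilon_i/p(W_i),$$
with covariance $\Sigma$. Lemma 6.4 gives $\sqrt n(\hat B-B)=X_n+o_P(1)=O_P(1)$.

Define $P_1,P_2,Q,\Gamma,R$ as in Section 5.2, with $B,p$ in place of $\hat B,\hat p$. Since $B$ has rank $k$, the perturbation bound of Wedin (1972) gives
$$|\hat P_1-P_1|+|\hat P_2-P_2|\le C|\hat B-B|/s_k(B)=O_P(n^{-1/2}).$$
Consequently
$$\hat QB=(I-\hat P_1)P_1BP_2(I-\hat P_2)=O_P(n^{-1}),$$
and so $\sqrt n\,\hat Q\hat B=QX_n+o_P(1)$.

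By Lemma 4.1(a) and the bounds on $p$, the eigenvalues of $\Gamma$ lie in $[1/C,C]$. By Lemma 6.2, $\hat\Gamma-\Gamma=o_P(1)$. The identity $R=(Q\Gamma Q+I-Q)^{-1}Q$ and its analogue for $\hat R$ then give $\hat R-R=o_P(1)$. Hence
$$\sqrt n\,\hat R\hat B=RX_n+o_P(1).$$

The map $Q$ is the projection onto $\{M:B^\top M=0,\ MB^\top=0\}$. The normal equations for projection onto $\mathcal H_m$ are $Q\Gamma M=QA_a$ with $M=QM$. Thus $\Pi_ma=\langle RA_a,\Phi\rangle/p$, and
$$\langle A_a,RX_n\rangle=\mathbb G_n(\Pi_ma).$$
Since $|A_a|\le C\|a\|_P$, the first quantity tends to zero.

The summands $\Phi(W_i)\varepsilon_i/p(W_i)$ have bounded moments of order $2+1/m$. Apply Lyapunov's theorem along any sequence of laws for which $\Sigma$ converges. This shows that the bounded Lipschitz distance from $\mathcal L(X_n)$ to $\mathcal N(0,\Sigma)$ tends to zero uniformly, which handles the second quantity.

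Given the data, $X_n^*$ is centered Gaussian. By (6.2), replacing $\hat\mu_0,\hat p$ by $\mu,p$ changes its covariance by $o_P(1)$. The resulting average is $\Sigma+o_P(1)$, by the weak law for uniformly integrable variables. Together with $\hat R-R=o_P(1)$, this handles the third. □

**Proof of Lemma 6.6.** Let $\mathbb W$ be the isonormal process on $L_2(P)$. By [B4], its restriction to $\mathcal A$ is a Gaussian, and hence integrable, element of the separable Banach space of uniformly continuous functions on $\mathcal A$. Its conditional expectation given $\{\mathbb W(g):g\in\mathcal H_m\}$ is $\mathbb W\Pi_m$. The spaces $\mathcal H_m$ eventually increase. By the convergence theorem for conditional expectations in a Banach space, $\mathbb W\Pi_m$ is Cauchy in mean.

By [B1], $\sigma\mathbb W$ has the same finite dimensional laws as the sum of $\mathbb G$ and an independent centered Gaussian process. The operator $\Pi_{m'}-\Pi_m$ has finite rank, and Jensen's inequality gives
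$$E\sup_{a\in\mathcal A}|\mathbb G(\Pi_{m'}a-\Pi_ma)|\le\sigma E\sup_{a\in\mathcal A}|\mathbb W(\Pi_{m'}a-\Pi_ma)|.$$
So $\mathbb G\Pi_m$ converges in mean in the same Banach space. By Lemma 4.1(c), its limit is a version of $\mathbb G\Pi=Z$. □

**Proof of Theorem 9.1(b).** Suppose that such tests exist. With the Hölder norms, $\mathcal Q$ is a nonempty open subset of the complete space of pairs $(\nu,p)$ with $\int p=1$. Here identification is an open condition because it says that $s_k(B_m)>0$ for some $m$. For each $n$, the size and the power are continuous in $(\nu,p)$. By Baire's theorem there are $\epsilon>0$, an integer $n_0$ and a ball in $\mathcal Q$, with center $(\nu_0,p_0)$, on which
$$E_P\chi_n\le\alpha_0+\epsilon,\qquad E_{P_n}\chi_n\ge\alpha_0+2\epsilon\qquad(n\ge n_0).\tag{A.8}$$

*Two mixtures.* Let $\bar b(u)$ be the conditional mean of $b$ given $U=u$ under $p_0$, and let $\eta=b-\bar b$. Both are Hölder of order $\beta$. Choose smooth $\bar b_n\to\bar b$ uniformly, with $\alpha$-Hölder norms $o(\sqrt n)$. Put $q=n^\vartheta$, where $1/k<\vartheta<1/(2\alpha+2\beta)$, and
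$$x=n^{-\alpha/(2\alpha+2\beta)},\qquad z=\tfrac12n^{-\beta/(2\alpha+2\beta)},\qquad \tau=2xz=n^{-1/2}.$$
Take a smooth $f$ supported in $(-1,1)^k$ with $\sum_{j\in\mathbf Z^k}f(\cdot-j)^2=1$. With independent symmetric signs $\omega_j$, let
$$s(u)=\sum_j\omega_jf(qu-j).$$
Then $s$ is bounded, $E_\omega s(u)^2=1$, and its Hölder norms of orders $\alpha$ and $\beta$ are $O(q^\alpha)$ and $O(q^\beta)$. Since $xq^\alpha\to0$ and $zq^\beta\to0$, the null laws
$$P^+=\big(\nu_0+xs,\ p_0(1+zs\eta)\big),\qquad P^-=\big(\nu_0+xs-\tau\bar b_n,\ p_0(1-zs\eta)\big)$$
lie in the ball for all signs and all large $n$.

We show that the mixtures over $\omega$ of the sample laws under $P^+$ and $P_n^-$ merge in total variation. This contradicts (A.8). We may replace the regression under $P_n^-$ by $\nu_0+xs+\tau\eta$, since the Kullback–Leibler divergence incurred for the whole sample is at most $\sup|\bar b_n-\bar b|^2/2\to0$.

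*Clusters.* Under both mixtures the $U_i$ have the same law and are independent of the signs. Join $i$ and $i'$ when $|U_i-U_{i'}|_\infty<2/q$, and call the connected components clusters. Distinct clusters involve disjoint sets of signs. Given the $U_i$, both mixtures are therefore products over clusters. Counting spanning trees, the expected number of clusters of size $\ell\ge2$ is at most
$$\binom n\ell\ell^{\ell-2}(Cq^{-k})^{\ell-1}\le n\,(C'nq^{-k})^{\ell-1}.\tag{A.9}$$

*One cluster.* Consider a cluster of size $\ell$. Write $y_i=Y_i-\nu_0(U_i)$, $s_i=s(U_i)$ and $\eta_i=\eta(W_i)$. Relative to its conditional law under $(\nu_0,p_0)$, the two densities are $\Lambda(x,z,0)$ and $\Lambda(x,-z,\tau)$, where
$$\Lambda(x,z,\tau)=E_\omega\prod_i(1+zs_i\eta_i)\exp\Big\{y_i(xs_i+\tau\eta_i)-\tfrac12(xs_i+\tau\eta_i)^2\Big\}.$$
In a fixed neighborhood of the origin, $1/\Lambda$ and the derivatives of $\Lambda$ up to order three are bounded by $\Xi=C^\ell\exp(C\sum|y_i|)$.

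The difference $\Lambda(x,z,0)-\Lambda(x,-z,0)$ vanishes when $z=0$. By the symmetry $\omega\to-\omega$, it also vanishes when $x=0$. Write it as the double integral of its mixed derivative, and expand separately in $\tau$. This gives
$$\Lambda(x,z,0)-\Lambda(x,-z,\tau)=\tau\big\{\partial_x\partial_z\Lambda(0)-\partial_\tau\Lambda(0)+O((x+z)\Xi)\big\}.$$
For $\ell=1$ both derivatives at the origin equal $\eta_1y_1$, and they cancel. The conditional expectation of $\Xi^3$ is at most $C^\ell$, for a larger $C$. The squared Hellinger distance is bounded by the $\chi^2$ divergence, so it is at most $C\tau^2(x+z)^2$ for a singleton and at most $C^\ell\tau^2$ in general.

Squared Hellinger distance is subadditive over products. By (A.9), the squared distance between the two mixtures is at most
$$C(x+z)^2+\sum_{\ell\ge2}C^\ell(C'nq^{-k})^{\ell-1}.$$
This tends to zero, because $nq^{-k}\to0$. □
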